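# Optimal model selection for stationary data: the critical rates of τ-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We select a projection estimator of the marginal density $s$ of a stationary process with $\tau_k=O(k^{-1-\theta})$. For wavelet spaces, an oracle inequality with leading constant tending to 1 and remainder $O(1/n)$ was known for $\theta>5$, under additional assumptions and against an oracle using half of the sample. We prove it for every $\theta>1$, assuming only $s\in L^2$, against the oracle using the whole sample. No estimator satisfies it uniformly when $\theta<1$. For oracle inequalities in probability and $s\in L^r$, the critical exponent is exactly $1/(2r-2)$: resampling penalties are optimal above this value, and every estimator fails at it. The upper bounds also hold for strongly mixing data, for every $\theta>0$.

**Key words:** Density estimation, oracle inequalities, resampling penalties, slope heuristic, weak dependence, martingale approximation.

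**Mathematics Subject Classification:** 62G07, 62G09, 62M99.

## 1 Introduction

Penalized model selection originates with Akaike [Aka73] and Mallows [Mal73], and Barron, Birgé & Massart [BBM99] gave it a general non-asymptotic theory. The slope heuristic of Birgé & Massart [BM07] and the resampling penalties of Arlot [Arl09] aim at a stronger goal: a selected estimator whose loss is equivalent to the smallest loss in the collection. In density estimation with independent data, this goal was reached by Lerasle [Ler12], and by Arlot & Lerasle [AL16] for $V$-fold penalties.

For dependent data, the penalties of Comte & Merlevède [CM02] and Lerasle [Ler09a] involve the unknown mixing coefficients. Lerasle removed this defect with block-resampling penalties in [Ler09b], published in revised form as [Ler11]. That work is our starting point. It replaces blocks of observations by independent copies, which has two costs. Half of the sample is discarded. Moreover, for the coefficient τ of Dedecker & Prieur [DP05], the coupling error is multiplied by Lipschitz constants of total order $n^2$, so the process has to mix fast. We remove the first cost and determine how fast the mixing really has to be.

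### 1.1 Least-squares estimators

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary real process whose marginal law $P$ has a Lebesgue density $s\in L^2(\mathbb R)$. We observe $X_1,\dots,X_n$, with $n\ge2$. We write $P_n$ for the empirical measure, $\nu_n=P_n-P$, and $\|\cdot\|$ for the norm of $L^2(\mathbb R)$.

The models $S_0\subset S_1\subset\cdots$ are closed subspaces of $L^2(\mathbb R)$, where $S_j$ has resolution $2^{-j}$ in the sense of Section 2.4. Wavelet spaces are the main example. For a finite signed measure $\mu$, let $\Pi_j\mu$ be the element of $S_j$ such that $\langle\Pi_j\mu,t\rangle=\mu t:=\int t\,d\mu$ for all $t\in S_j$. Then $s_j=\Pi_jP$ is the orthogonal projection of $s$, and $\hat s_j=\Pi_jP_n$ minimizes $\|t\|^2-2P_nt$ over $S_j$. Its loss is
$$\ell(j)=\|s-\hat s_j\|^2=B_j+V(j),\qquad B_j=\|s-s_j\|^2,\quad V(j)=\|\hat s_j-s_j\|^2 .$$

### 1.2 Model selection

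Let $J_n=\lfloor\log_2n\rfloor$ and $\mathcal M_n=\{0,\dots,J_n\}$. We want to compete with the oracle loss
$$\ell_*=\min_{j\in\mathcal M_n}\|s-\hat s_j\|^2 ,$$
in probability or in expectation, with a leading constant tending to 1. The errors are expressed through
$$R_{n,j}=nB_j+2^j,\qquad R_n=\min_{j\in\mathcal M_n}R_{n,j}.$$
Note that $R_n\to\infty$ unless $s$ belongs to one of the models.

### 1.3 Optimal model selection under slow mixing

Our main observation is that positivity can replace Lipschitz constants. To create a high peak in a probability measure, mass has to be brought from far away. Hence the squared norm of $\Pi_j(Q-P)$, divided by $2^j$, is controlled by a transport cost, uniformly in $j$ (Lemmas 5.1 and 5.5). This refines the comparison between Kolmogorov and Kantorovich distances used in [DP05].

We combine this observation with two known methods. The first is martingale approximation, in the tradition of Gordin [Gor69], Hannan [Han73], Maxwell & Woodroofe [MW00] and Peligrad & Utev [PU05]. The second is the median-of-means device of Nemirovsky & Yudin [NY83], which Lerasle & Oliveira [LO11] applied to estimator selection and to mixing data.

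Section 2 describes the procedures and the assumptions. The results are stated in Section 3 and compared with earlier ones in Section 4. Section 5 contains the proofs. The Appendix checks the assumption on the models.

## 2 Estimation procedures

### 2.1 Blocks and resampling penalties

For $q,k\ge1$, let $P_{q,k}$ be the empirical measure of $X_{(k-1)q+1},\dots,X_{kq}$. The blocks are adjacent.

Suppose that $n=pq$ with $p\ge2$. Let $(W_1,\dots,W_p)$ be exchangeable weights, independent of the data, with mean $\bar W$ and $v_W^2=\operatorname{Var}(W_1-\bar W)\in(0,\infty)$. As in [Arl09, Ler09b], put
$$p_W(j)=\frac1{v_W^2}\,\mathbb E^W\Big\|\frac1p\sum_{k=1}^p(W_k-\bar W)\Pi_jP_{q,k}\Big\|^2=\frac1{p(p-1)}\sum_{k=1}^p\|\Pi_jP_{q,k}-\hat s_j\|^2 .\tag{1}$$
Here $\mathbb E^W$ integrates over the weights. The second equality holds because two distinct variables $W_k-\bar W$ have covariance $-v_W^2/(p-1)$. For $\lambda\ge0$, let
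$$\hat\jmath(\lambda)\in\arg\min_{j\in\mathcal M_n}\big\{\|\hat s_j\|^2-2P_n\hat s_j+\lambda\,p_W(j)\big\},\qquad\tilde s=\hat s_{\hat\jmath(2)} .\tag{2}$$

### 2.2 A median version

Under slow mixing, rare long excursions matter for the expected loss. We therefore also use a robust form of the two-block criterion. It is defined for every $n$ and has no tuning parameter.

For $1\le j\le J_n$, let $q_j=\lfloor n/(2j)\rfloor$ and $u_{j,k}=(\Pi_j-\Pi_{j-1})P_{q_j,k}$ for $k\le2j$. Put
$$\Delta_{j,i}=\frac{q_j}{2n}\|u_{j,2i-1}-u_{j,2i}\|^2-\langle u_{j,2i-1},u_{j,2i}\rangle,\qquad i=1,\dots,j.$$
Each of these numbers estimates the change of risk from level $j-1$ to level $j$. Let $\Delta_j$ be their median, that is, the $\lceil j/2\rceil$-th smallest. Define
$$\bar\jmath\in\arg\min_{J\in\mathcal M_n}\sum_{1\le j\le J}\Delta_j,\qquad
\check s=\begin{cases}\hat s_{\bar\jmath}&\text{if }\|\hat s_{\bar\jmath}\|^2\le\ln n,\\ \hat s_0&\text{otherwise.}\end{cases}\tag{3}$$
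Thus $\check s$ is also one of the full-sample estimators $\hat s_j$.

### 2.3 Some measures of dependence

Let $\mathcal F_k=\sigma(X_i,\ i\le k)$. The strong mixing coefficient is
$$\alpha_k=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\mathcal F_0,\ B\in\sigma(X_i,\ i\ge k)\}.$$
It is at most the β-mixing coefficient. For $B$ as above, $\mathbb E|\mathbb P(B|\mathcal F_0)-\mathbb P(B)|\le2\alpha_k$. For bounded variables $f,g$ measurable with respect to these two σ-algebras, $|\operatorname{Cov}(f,g)|\le4\alpha_k\|f\|_\infty\|g\|_\infty$.

Equip $\mathbb R^l$ with the $\ell^1$ distance. For an integrable random vector $Y$, let $\tau(\mathcal F_0,Y)=\mathbb E\sup_f|\mathbb P_{Y|\mathcal F_0}f-\mathbb P_Yf|$, where $f$ ranges over the 1-Lipschitz functions. Put
$$\tau_k=\sup_{l\ge1}\ \sup_{k\le i_1<\dots<i_l}\frac1l\,\tau\big(\mathcal F_0,(X_{i_1},\dots,X_{i_l})\big).$$

**Coupling lemma** (Dedecker & Prieur [DP05]). *On an enlarged probability space, there is a vector $Y^*$, independent of $\mathcal F_0$ and distributed as $Y$, such that $\mathbb E\sum_i|Y_i-Y_i^*|=\tau(\mathcal F_0,Y)$.*

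### 2.4 Main assumptions

Let $\mathcal I_j$ be the partition of $\mathbb R$ into the cells $(k2^{-j},(k+1)2^{-j}]$. For $I\in\mathcal I_j$, put $a_I(t)=\sup_{\bar I}|t|+2^{-j}\operatorname{Lip}(t|_{\bar I})$.

**[R]** *The spaces $S_j$ are nested and consist of continuous functions. There is $\Phi\ge1$ such that, for all $j$, all $t\in S_j$, all $K\geq 1$ and all real $x_1,\dots,x_K$,*
$$\sum_{I\in\mathcal I_j}a_I(t)^2\le\Phi^22^j\|t\|^2,\tag{R1}$$
$$\|\Pi_j(\delta_{x_1}+\dots+\delta_{x_K})\|^2\ge\Phi^{-2}2^jK.\tag{R2}$$

This assumption does not involve the process. We show in the Appendix that it holds for the band-limited spaces with spectrum in $[-2^j,2^j]$. It also holds for the following collection, which is that of [Ler09b, Ler11] up to a shift of the levels.

**[W]** *$S_j$ is the closed span of $(\phi(2^j\cdot-k))_{k\in\mathbb Z}$, where $\phi$ is the scaling function of an orthonormal multiresolution analysis. Both $\phi$ and the mother wavelet $\psi$ are Lipschitz and compactly supported.*

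Let $L\ge1$, $\theta\ge0$ and $r\in[2,\infty]$. We consider two classes of stationary processes.

- $\mathcal T(r,\theta,L)$ is defined by $\mathbb E|X_0|<\infty$, $\|s\|_r\le L$ and $\tau_k\le Lk^{-1-\theta}$ for all $k\ge1$.
- $\mathcal A(\theta,L)$ is defined by $\|s\|\le L$ and $\alpha_k\le Lk^{-1-\theta}$ for all $k\ge1$.

By interpolation, $\|s\|\le L$ in the first class too. Put
$$\theta_r=\frac1{2r-2},\qquad\text{so that }\theta_2=\tfrac12\text{ and }\theta_\infty=0.$$

**[D]** *The process belongs to $\mathcal T(r,\theta,L)$ with $\theta>\theta_r$, or to $\mathcal A(\theta,L)$ with $\theta>0$.*

In the upper bounds, the positive constants $c,C,\kappa$ depend only on $\Phi,r,\theta,L$, and on the parameters $a,\delta,\lambda$ where these appear. The procedures use none of these constants.

## 3 Main results

### 3.1 Oracle inequalities

The first theorem concerns the resampling penalty.

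**Theorem 3.1** *Assume [R] and [D]. Let $a\in(0,1)$ and $n=pq$, with $p\ge2$ and $q\ge n^a$. The estimator (2) satisfies*
$$\mathbb P\Big(\|s-\tilde s\|^2>(1+CR_n^{-\kappa})\min_{j\in\mathcal M_n}\|s-\hat s_j\|^2\Big)\le CR_n^{-\kappa}.$$

The second theorem gives the inequality in expectation.

**Theorem 3.2** *Assume [R], and let $\check s$ be the estimator (3).*

*(i) If the process belongs to $\mathcal T(2,\theta,L)$ with $\theta>1$, or to $\mathcal A(\theta,L)$ with $\theta>0$, then*
$$\mathbb E\|s-\check s\|^2\le(1+CR_n^{-\kappa})\,\mathbb E\Big(\min_{j\in\mathcal M_n}\|s-\hat s_j\|^2\Big)+\frac Cn .\tag{4}$$

*(ii) If it belongs to $\mathcal T(r,\theta,L)$ with $\theta_r<\theta\le1$, then, for every $\delta>0$, (4) holds with the additional term $C\Gamma_nn^{\delta-\theta}$, where $\Gamma_n=\min(1\vee\|s\|_\infty,\sqrt{R_n})$.*

**Comments:**

- The block length in Theorem 3.1 need not be adapted to the dependence. Two blocks are enough.
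- No lower bound on the variance or on $R_n$ is assumed. If $s$ belongs to a model, then $R_n$ is bounded and (4) gives a risk $O(1/n)$. Otherwise the leading constant tends to 1.

### 3.2 Slope heuristic

**Theorem 3.3** *Fix $\lambda\ge0$, $\lambda\neq1$. Under the assumptions of Theorem 3.1, the following holds for $\hat\jmath=\hat\jmath(\lambda)$ with probability at least $1-CR_n^{-\kappa}$.*

*(i) If $\lambda<1$, then $2^{\hat\jmath}\ge n(c-CB_{J_n})$ and $\ell(\hat\jmath)\ge c2^{\hat\jmath}/n$.*

*(ii) If $\lambda>1$, then $2^{\hat\jmath}\le CR_n$ and $\ell(\hat\jmath)\le\big(\max\{\lambda-1,(\lambda-1)^{-1}\}+CR_n^{-\kappa}\big)\ell_*$.*

**Comment:** For a fixed $s$ and the collection [W], $B_{J_n}\to0$ and $R_n=o(n)$. When $R_n\to\infty$, the selected complexity therefore jumps at $\lambda=1$, and twice this minimal penalty is optimal.

### 3.3 Optimality of the mixing rates

**Theorem 3.4** *Consider the collection [W] and fix any $K\ge1$.*

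*(i) Let $r\in[2,\infty]$. There are $L,c>0$ with the following property. For all large $n$ and every estimator $\hat t$, some process in $\mathcal T(r,\theta_r,L)$ satisfies $R_n\ge c\sqrt n$ and*
$$\mathbb P\big(\|s-\hat t\|^2>K\ell_*\big)\ge\frac1{24}.$$

*(ii) Let $0<\theta<1$. There are $L,c>0$ with the following property. For all large $n$ and every estimator $\hat t$, some process in $\mathcal T(\infty,\theta,L)$ satisfies*
$$\mathbb E\|s-\hat t\|^2\ge K\,\mathbb E\ell_*+cn^{-\theta}.$$

**Comments:**

- A sharp oracle inequality in probability, as in Theorem 3.1, is possible on all the classes $\mathcal T(r,\theta,L)$, $L\ge1$, if and only if $\theta>\theta_r$.
- The exponent 1 in Theorem 3.2(i) cannot be lowered, even for bounded densities and an arbitrarily large leading constant. For bounded densities and $\theta<1$, the remainder in Theorem 3.2(ii) is optimal up to the factor $n^\delta$.
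- These lower bounds are of minimax type: the unfavourable process depends on $n$. They match the upper bounds, which are uniform over the same classes.

## 4 Comparison with previous results

### 4.1 τ-mixing processes

The closest results are Theorem 3.2 and Corollary 4.4 of [Ler09b], and Theorem 3.1 of [Ler11]. For wavelet spaces and $s\in L^2$, they compare with (4) as follows.

| | [Ler09b] | [Ler11] | Theorem 3.2 |
|---|---|---|---|
| Rate giving a remainder $O(1/n)$ | $\theta>5$ | $\theta>5$ | $\theta>1$ |
| Data used by the oracle | $n/2$ | $n/2$ | $n$ |
| Further condition on the process | variance bounded below | small sum of the $\tau_k^{1/3}$ | none |
| Lower bound on $R_n$ | a power of $\ln n$ | $(\ln n)^8$ | none |

The variance term of the oracle in those papers is asymptotically twice ours, so the benchmark itself is improved. The loss of half of the data and the choice of the block length are both raised as problems in [Ler11, Section 4.3]. Neither paper gives an oracle inequality in probability under τ-mixing.

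More recently, Ammous, Dedecker & Duval [ADD23] treated multivariate densities under geometric τ-mixing. Their oracle inequality has a logarithmic loss.

### 4.2 Strongly mixing processes

The β-mixing results of [Ler09b] and [Ler11] require $\theta>1$ and $\theta>2$ respectively. Under strong mixing, Hart & Vieu [HV90] proved the asymptotic optimality of cross-validated kernel bandwidths. The non-asymptotic inequalities of [CM02] and [ADD23] are not sharp, and they require $\theta>5$ and $\theta>4$ respectively, the latter for a remainder $O(1/n)$. Inequality (4) requires only $\theta>0$.

### 4.3 Limitations

The β-mixing theorems of [Ler09b, Ler11] allow non-nested collections and give smaller deviation probabilities than Theorem 3.1. We have not optimized the exponent $\kappa$. Inequality (4) is proved for the median rule (3), not for the rule (2). We do not decide whether it holds at $\theta=1$ exactly.

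## 5 Proofs

### 5.1 Notations

Until Section 5.5, we assume [R] and [D]. When the level $j$ is fixed, we write $D=2^j$. For a random element $Y$ of a Hilbert space, $|Y|_2=(\mathbb E\|Y\|^2)^{1/2}$. Let $j_o$ minimize $R_{n,j}$. Then $1\le2^{j_o}\le R_n\le Cn$. By (R1) and duality,
$$\|t\|_\infty\le\Phi\sqrt D\|t\|\ \ (t\in S_j),\qquad\|\Pi_j\delta_x\|\le\Phi\sqrt D,\qquad\|\Pi_j(\delta_x-\delta_y)\|\le\Phi D^{3/2}|x-y|.\tag{5}$$
We use Burkholder's inequality [Bur88] in the following form: martingale differences with values in a Hilbert space satisfy $\mathbb E\|\sum d_b\|^4\le81\,\mathbb E(\sum\|d_b\|^2)^2$.

### 5.2 Technical lemmas

For a probability measure $Q$, let $G(x)=(Q-P)((-\infty,x])$ and $\Lambda(Q)=\int|G|\,dP$. Let $Q_k$ be the conditional law of $X_k$ given $\mathcal F_0$.

**Lemma 5.1** *For every $Q$ and every $j$,*
$$\sum_{I\in\mathcal I_j}(Q(I)-P(I))^2\le8\Lambda(Q),\qquad\|\Pi_j(Q-P)\|^2\le8\Phi^2D\Lambda(Q).\tag{6}$$
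*Moreover, there is $\gamma\in(0,1/4]$, depending only on $r$ and $\theta$, such that $\mathbb E\Lambda(Q_k)\le Ck^{-1-2\gamma}$.*

**Proof:** Write $\Lambda=\Lambda(Q)$. The function $h(u)=u|u|$ is increasing, and $h(u-\eta)\ge h(u)-2|u|\eta-\eta^2$ for $\eta\ge0$. For $x<y$ and $\eta=P((x,y])$, positivity of $Q$ gives $G(y)\ge G(x)-\eta$. Hence
$$h(G(y))-h(G(x))\ge-2|G(x)|\eta-\eta^2 .$$
Sum this inequality along subdivisions of a bounded interval whose mesh tends to 0. Since $P$ has no atom and $G$ has countably many discontinuities, we find that
$$x\mapsto h(G(x))+2\int_{-\infty}^x|G|\,dP$$
is nondecreasing. It goes from $0$ to $2\Lambda$. So $h\circ G$ has total variation at most $4\Lambda$, and $\|G\|_\infty^2\le2\Lambda$. Since $(u-v)^2\le2|h(u)-h(v)|$,
$$\sum_{I\in\mathcal I_j}(\operatorname{osc}_{\bar I}G)^2\le8\Lambda .$$
This gives the first part of (6). On a cell $I=(x,y]$,
$$\Big|\int_It\,d(Q-P)\Big|=\Big|t(y)(G(y)-G(x))-\int_x^yt'(z)(G(z)-G(x))\,dz\Big|\le a_I(t)\operatorname{osc}_{\bar I}G .$$
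The second part follows from the Cauchy–Schwarz inequality and (R1).

In $\mathcal A(\theta,L)$, Fubini's theorem gives $\mathbb E\Lambda(Q_k)\le2\alpha_k$. In $\mathcal T(r,\theta,L)$, Hölder's inequality gives
$$\Lambda\le L\|G\|_\infty^{1/r}\|G\|_1^{1-1/r}\le L(2\Lambda)^{1/(2r)}\|G\|_1^{1-1/r},$$
that is, $\Lambda\le C\|G\|_1^{1/(1+\theta_r)}$. Now $\|G\|_1$ is the Kantorovich distance between $Q$ and $P$. By Jensen's inequality, $\mathbb E\Lambda(Q_k)\le C\tau_k^{1/(1+\theta_r)}$. We conclude because $(1+\theta)/(1+\theta_r)>1$. ∎

Fix $j$, and let $\xi_i$ be one of the two Hilbert-valued variables
$$\xi_i=D^{-1/2}\Pi_j(\delta_{X_i}-P)\qquad\text{or}\qquad\xi_i=(\mathbf 1_I(X_i)-P(I))_{I\in\mathcal I_j}\in\ell^2 .$$
The second choice is used only in Lemma 5.6. For both, (5) and Lemma 5.1 give
$$\|\xi_i\|\le C,\qquad|\mathbb E(\xi_k|\mathcal F_0)|_2\le Ck^{-1/2-\gamma}.\tag{7}$$
Let $Z_q=\xi_1+\dots+\xi_q$. Given an integer $K\ge1$, put
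$$T_b=Z_{bK}-Z_{(b-1)K},\quad e_b=\mathbb E(T_b|\mathcal F_{(b-1)K}),\quad d_b=T_b-e_b,\quad M_b=d_1+\dots+d_b .$$

**Lemma 5.2** *We have $|Z_q|_2\le C\sqrt q$, $|e_1|_2\le CK^{1/2-\gamma}$, $\mathbb E\|M_b\|^2\le CbK$ and $\mathbb E\|M_b\|^4\le Cb^2K^4$. If $K\le\sqrt q$ and $N=\lfloor q/K\rfloor$, then*
$$|Z_q-M_N|_2\le C\sqrt q\,K^{-\gamma}.\tag{8}$$

**Proof:** Let $\mathcal P_b=\mathbb E(\cdot|\mathcal F_{bK})-\mathbb E(\cdot|\mathcal F_{(b-1)K})$. By (7), $|\mathbb E(T_m|\mathcal F_0)|_2\le CK(mK)^{-1/2-\gamma}$ for $m\ge1$. Hence $e_b=\sum_{k\ge1}\mathcal P_{b-k}T_b$. By stationarity and orthogonality, $\sum_{k\ge m}|\mathcal P_0T_k|_2^2=|\mathbb E(T_m|\mathcal F_0)|_2^2$.

For fixed $k$, the variables $(\mathcal P_{b-k}T_b)_b$ are orthogonal. Grouping the indices $k$ dyadically, we get, for all $N$ and $K$,
$$\Big|\sum_{b\le N}e_b\Big|_2\le\sqrt N\sum_{k\ge1}|\mathcal P_0T_k|_2\le\sqrt N\sum_{l\ge0}2^{l/2}|\mathbb E(T_{2^l}|\mathcal F_0)|_2\le C\sqrt{NK}\,K^{-\gamma}.$$
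With $K=1$ this gives $|Z_q|_2\le C\sqrt q$. Thus, for every $K$, $|d_b|_2\le|T_b|_2\le C\sqrt K$, which bounds $\mathbb E\|M_b\|^2$. The fourth moment follows from $\|d_b\|\le CK$ and Burkholder's inequality. Finally, the incomplete last block satisfies $|Z_q-Z_{NK}|_2\le C\sqrt K\le C\sqrt{q/K}$, which gives (8). ∎

The next lemma shows that the lower bound on the variance assumed in [Ler09b] is automatic at all large levels.

**Lemma 5.3** *Let $\sigma(q)=|Z_q|_2/\sqrt q$. The limit $v_j=\lim_qD\sigma(q)^2$ exists, $|\sigma(K)^2-v_j/D|\le CK^{-\gamma}$, and, for some $c_0>0$,*
$$c_02^j-C\le v_j\le C2^j .\tag{9}$$
*Moreover, for every event $E$,*
$$\mathbb E[V(j)\mathbf 1_E]\le C\frac{2^j}n\mathbb P(E)^{\gamma/2}.\tag{10}$$

**Proof:** We have $|M_N|_2=\sqrt N|d_1|_2$ and $\big||d_1|_2-\sqrt K\sigma(K)\big|\le|e_1|_2$. So (8) gives $|\sigma(q)-\sigma(K)|\le CK^{-\gamma}$ for $q\ge K^2$. The bounded sequence $\sigma(q)$ therefore converges, at the stated rate. By (R2),
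$$\sqrt{v_j/D}\ge\sigma(K)-CK^{-\gamma}\ge\Phi^{-1}-L\sqrt{K/D}-CK^{-\gamma}.$$
Taking first $K$ and then $D$ large enough, we obtain (9).

For (10), note that $V(j)=D\|Z_n\|^2/n^2$. Let $x=\mathbb P(E)>0$ and $K=\lfloor x^{-1/4}\rfloor$. If $K\le\sqrt n$, Lemma 5.2 and the Cauchy–Schwarz inequality give
$$\mathbb E[\|Z_n\|^2\mathbf 1_E]\le Cn(K\sqrt x+K^{-2\gamma})\le Cnx^{\gamma/2}.$$
Otherwise $x<n^{-2}$, and the left side is at most $Cn^2x\le Cn\sqrt x$. ∎

**Proposition 5.4** *Let $a\in(0,1)$. There is $\kappa\in(0,1)$ such that, whenever $p\ge1$, $q\ge D^a/8$ and $pq\ge D/(4j+4)$,*
$$\mathbb E\Big|\frac qp\sum_{k=1}^p\|\Pi_j(P_{q,k}-P)\|^2-v_j\Big|\le CD^{1-\kappa},\tag{11}$$
$$\sup_{t\in S_j,\ \|t\|\le1}q\,\mathbb E\big[((P_{q,1}-P)t)^2\big]\le CD^{1-\kappa}.\tag{12}$$

**Proof:** Note that $q\|\Pi_j(P_{q,1}-P)\|^2=D\|Z_q\|^2/q$. Both left sides are at most $CD$, so we may suppose that $D$ is large. Take $K=\lfloor D^\beta\rfloor$, where $\beta\in(0,a/2)$ is chosen below. Then $K\le\sqrt q$. Let $N=\lfloor q/K\rfloor$.

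*Step 1: linear terms.* For $t\in S_j$ with $\|t\|\le1$, we have $Pt^2\le\|t\|_\infty\|t\|\|s\|\le C\sqrt D$. Hence $\mathbb E\langle d_b,t\rangle^2\le\mathbb E\langle T_b,t\rangle^2\le CK^2D^{-1/2}$. By (8),
$$q^{-1}\mathbb E\langle Z_q,t\rangle^2\le C(KD^{-1/2}+K^{-2\gamma}),$$
which gives (12).

*Step 2: off-diagonal terms.* Let $U=\sum_{b\le N}\langle M_{b-1},d_b\rangle$, so that $\|M_N\|^2=\sum_b\|d_b\|^2+2U$. By Lemma 5.2,
$$\mathbb E\Big|\|Z_q\|^2-\sum_{b\le N}\|T_b\|^2\Big|\le CqK^{-\gamma}+2\mathbb E|U| .\tag{13}$$
As $U$ is a sum of martingale differences, $\mathbb EU^2\le\sum_b\mathbb E\langle M_{b-1},T_b\rangle^2$. Put $b'=(b-1-\lceil\sqrt q\rceil)_+$. Since $\|T_b\|\le CK$,
$$\mathbb E\langle M_{b-1}-M_{b'},T_b\rangle^2\le CK^3\sqrt q .$$
Suppose that $b'\ge1$, and put $t=M_{b'}$. For $i$ in the $b$-th block, let $Q$ be the law of $X_i$ given $\mathcal F_{b'K}$. Use (R1), (6) and $P(I)\le LD^{-1/2}$ to get
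$$\mathbb E(\langle t,\xi_i\rangle^2|\mathcal F_{b'K})\le\frac2D(Qt^2+Pt^2)\le C\|t\|^2\sup_I(Q+P)(I)\le C\|t\|^2\big(D^{-1/2}+\Lambda(Q)^{1/2}\big).$$
Since $i-b'K\ge\sqrt q$, we have $\mathbb E\Lambda(Q)\le Cq^{-1/2}$. Also $\mathbb E\|t\|^4\le Cq^2K^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E\langle M_{b'},T_b\rangle^2\le CK^3q(D^{-1/2}+q^{-1/4}).$$
Summing over $b\le q/K$ yields $\mathbb E|U|\le CqKD^{-a/8}$.

*Step 3: diagonal terms.* The $p$ blocks of length $q$ contain in total $pN$ of these disjoint blocks of length $K$. Let $g_1,\dots,g_{pN}$ be the corresponding variables $\|T_b\|^2/K$, in chronological order. Each has mean $\sigma(K)^2$ and is bounded by $CK$. By (5), it is a $CD$-Lipschitz function of its $K$ observations.

Two blocks whose ranks differ by $h$ are separated by a lag of at least $h$. So $|\operatorname{Cov}(g_u,g_{u+h})|$ is at most $CK^2D\tau_h$ in the τ-mixing case, and at most $CK^2\alpha_h$ in the strongly mixing case. In both cases it is at most $CK^2\min(1,Dh^{-1-\theta})$. Therefore
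$$\operatorname{Var}\Big(\frac1{pN}\sum_ug_u\Big)\le\frac{CK^2D^{1/(1+\theta)}}{pN}\le CK^3(j+1)D^{-\theta/(1+\theta)}.$$

Apply (13) to each block of length $q$, and use $0\le1-NK/q\le1/K$ and Lemma 5.3. The left side of (11) is then at most
$$CD\Big(K^{-\gamma}+KD^{-a/8}+K^{3/2}\sqrt{j+1}\,D^{-\theta/(2+2\theta)}\Big).$$
It remains to take $\beta$ small enough. ∎

The last two lemmas serve only for Theorem 3.2 in the τ-mixing case. For $H\ge1$, define the excess of a probability measure $\mu$ over the height $H$ by
$$\mathcal E_H(\mu)=\sum_{l=0}^{J_n}\sum_{I\in\mathcal I_l}\big(\mu(I)-H2^{-l}\big)_+^2 .$$

**Lemma 5.5** *Let $\mu=q^{-1}\sum_{i\le q}\delta_{x_i}$, $\mu^*=q^{-1}\sum_{i\le q}\delta_{y_i}$ and $w=q^{-1}\sum_i|x_i-y_i|$. For $j\le J_n$ and $H\ge1$,*
$$\|\Pi_j(\mu-\mu^*)\|^2\le CD\big(Hw+\mathcal E_H(\mu^*)\big).$$

**Proof:** Put $H'=4H$ and $z_I=(\mu(I)-H'/D)_+$ for $I\in\mathcal I_j$. We first show that
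$$\sum_Iz_I^2\le32H'w+24\,\mathcal E_H(\mu^*).\tag{14}$$
Let $w_I=q^{-1}\sum_{i:x_i\in I}|x_i-y_i|$. The cells with $z_I^2\le32H'w_I$ contribute at most $32H'w$. Call the other cells *cheap*. There are finitely many of them.

For a cheap cell $I$, let $I^+$ be its closed neighbourhood of radius $z_I/(8H')$. The proportion of indices with $x_i\in I$ and $y_i\notin I^+$ is at most $8H'w_I/z_I\le z_I/4$. Let $O$ be a connected component of the union of the $I^+$. Let $z_O=\sum z_I$, where this sum and the next two run over the cheap cells with $I^+\subset O$. Then
$$\mu^*(O)\ge\sum\Big(\frac{H'}D+\frac{3z_I}4\Big),\qquad H'|O|\le\sum\Big(\frac{H'}D+\frac{z_I}4\Big).$$
Hence $z_O/2\le\mu^*(O)-H'|O|$. In particular $2^{-j}\le|O|<1$. Choose $l\in\{0,\dots,j\}$ with $2^{-l-1}<|O|\le2^{-l}$. The interval $O$ meets at most two cells of $\mathcal I_l$, and $H'|O|\ge2H2^{-l}$. So
$$z_O^2\le8\sum_{I\in\mathcal I_l,\ I\cap O\ne\emptyset}(\mu^*(I)-H2^{-l})_+^2 .$$
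A cell of $\mathcal I_l$ meets at most three disjoint intervals of length larger than $2^{-l-1}$. Summing over $O$ proves (14).

Now let $t\in S_j$, and let $I(x)$ be the cell of $\mathcal I_j$ containing $x$. Two points at distance less than $1/D$ lie in equal or adjacent cells, so for all $x,y$,
$$|t(x)-t(y)|\le\big(a_{I(x)}(t)+a_{I(y)}(t)\big)\min(1,D|x-y|).$$
Put $m_I=q^{-1}\sum_{i:x_i\in I}\min(1,D|x_i-y_i|)$, and define $m_I^*$ by summing over $y_i\in I$ instead. By (R1),
$$\|\Pi_j(\mu-\mu^*)\|^2\le2\Phi^2D\sum_I\big(m_I^2+(m_I^*)^2\big).$$
Since $m_I\le\mu(I)$ and $\sum_Im_I\le Dw$,
$$\sum_Im_I^2\le2\sum_I\min(m_I,H'/D)^2+2\sum_Iz_I^2\le2H'w+2\sum_Iz_I^2 .$$
In the same way, $\sum_I(m_I^*)^2\le2H'w+2\mathcal E_H(\mu^*)$. We conclude with (14). ∎

**Lemma 5.6** *Let $\delta\in(0,1/2]$, $H=3\Phi L\Gamma_nn^\delta$ and $n/(4J_n)\le q\le n$. For $n$ larger than a constant,*
$$\mathbb E\,\mathcal E_H(P_{q,1})\le C(\ln n)^4n^{-1-\gamma\delta}.$$

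**Proof:** Let $H_0=H/3$ and fix $l\le J_n$. For $I\in\mathcal I_l$,
$$(P_{q,1}(I)-H|I|)_+\le(P(I)-2H_0|I|)_++\big((P_{q,1}-P)(I)-n^\delta|I|\big)_+ .\tag{15}$$

*First term.* If $\Gamma_n\ge\|s\|_\infty$, it vanishes. Otherwise $\Gamma_n=\sqrt{R_n}$, and $\|s_{j_o}\|_\infty\le H_0$ by (5). With $g=s-s_{j_o}$,
$$P(I)-2H_0|I|\le\|g\mathbf 1_I\|\,|I|^{1/2}-H_0|I|\le\frac{\|g\mathbf 1_I\|^2}{4H_0}.$$
Since $\|g\|^2\le R_n/n$, the squares of the first terms sum to at most $\|g\|^4/H_0^2\le Cn^{-1-2\delta}$.

*Second term.* Apply Lemma 5.2 to the $\ell^2$-valued variables at level $l$, with $K=\lfloor n^{\delta/2}\rfloor\le\sqrt q$. Let $n_b\in[0,K]$ be the number of visits to $I$ during the $b$-th block. Then
$$d_b(I)^2\le K\big(n_b+\mathbb E(n_b|\mathcal F_{(b-1)K})\big)=K(2n_b-d_b(I)),$$
so that $\sum_{b\le N}d_b(I)^2\le K\big(2qP(I)+2|Z_q(I)|+|M_N(I)|\big)$. Burkholder's inequality and $\sum_IP(I)^2\le L^22^{-l}$ give
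$$\sum_I\mathbb EM_N(I)^4\le CK^2(q^22^{-l}+q).$$
For $x=qn^\delta2^{-l}$, we have $(Z_q(I)-x)_+^2\le2(Z_q-M_N)(I)^2+2M_N(I)^4/x^2$. Divide by $q^2$ and use (8). The squares of the second terms in (15) have expected sum at most
$$\frac{CK^{-2\gamma}}q+\frac{CK^2}{n^{2\delta}}\Big(\frac{2^l}{q^2}+\frac{4^l}{q^3}\Big)\le C(\ln n)^3n^{-1-\gamma\delta}.$$
Summing over $l\le J_n$ ends the proof. ∎

### 5.3 Proof of Theorems 3.1 and 3.3

Up to a term that does not depend on $j$, the criterion in (2) equals
$$\operatorname{Crit}(j)=B_j-V(j)-2\nu_n(s_j-s_{j_o})+\lambda p_W(j).$$
By (1),
$$np_W(j)=\frac p{p-1}\cdot\frac qp\sum_{k=1}^p\|\Pi_j(P_{q,k}-P)\|^2-\frac{nV(j)}{p-1}.$$
Apply (11) with $(p,q)$ and with $(1,n)$. Both $\mathbb E|nV(j)-v_j|$ and $\mathbb E|np_W(j)-v_j|$ are then at most $C2^{j(1-\kappa)}$.

Next, $s_j-s_{j_o}$ belongs to $S_{j\vee j_o}$, with $2^{j\vee j_o}\le R_{n,j}$ and $n\|s_j-s_{j_o}\|^2\le R_{n,j}$. So (12) gives $n\mathbb E|\nu_n(s_j-s_{j_o})|\le CR_{n,j}^{1-\kappa/2}$. Put
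$$\Xi=\sum_{j\in\mathcal M_n}\frac{|nV(j)-v_j|+|np_W(j)-v_j|+2n|\nu_n(s_j-s_{j_o})|}{R_{n,j}}.$$
Since $R_{n,j}\ge R_n\vee2^j$, we have $\mathbb E\Xi\le C\sum_jR_{n,j}^{-\kappa/2}\le CR_n^{-\kappa/4}$. With $\varepsilon=R_n^{-\kappa/8}$, the event $\{\Xi\le\varepsilon\}$ has probability at least $1-C\varepsilon$. On this event, for all $j\in\mathcal M_n$,
$$|n\operatorname{Crit}(j)-nB_j-(\lambda-1)v_j|\le(1+\lambda)\varepsilon R_{n,j},\qquad|n\ell(j)-nB_j-v_j|\le\varepsilon R_{n,j}.\tag{16}$$

We may suppose that $R_n$ exceeds a large constant, since otherwise the probability bounds are trivial. Then (9) gives $cR_{n,j}\le nB_j+v_j\le CR_{n,j}$. By (16), the same bounds hold for $n\ell(j)$.

Let $\lambda>1$. By (16),
$$\big(\min(1,\lambda-1)-C\varepsilon\big)\ell(j)\le\operatorname{Crit}(j)\le\big(\max(1,\lambda-1)+C\varepsilon\big)\ell(j).$$
This gives the bound on $\ell(\hat\jmath)$ in Theorem 3.3(ii), and then $2^{\hat\jmath}\le Cn\ell(\hat\jmath)\le CR_n$. Theorem 3.1 is the case $\lambda=2$.

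Let $\lambda<1$. By (9) and (16),
$$-C2^{\hat\jmath}\le n\operatorname{Crit}(\hat\jmath)\le n\operatorname{Crit}(J_n)\le2nB_{J_n}-(1-\lambda)v_{J_n}+2\varepsilon n\le2nB_{J_n}-cn .$$
Together with $n\ell(\hat\jmath)\ge c2^{\hat\jmath}$, this proves Theorem 3.3(i). ∎

### 5.4 Proof of Theorem 3.2

All the losses are at most $Cn$, so we may suppose that $n$ exceeds a large constant. If $\|\hat s_{\bar\jmath}\|^2>\ln n$, then $\ell(\bar\jmath)\ge(\sqrt{\ln n}-L)^2\ge(\Phi+L)^2\ge\ell(0)$. Thus
$$\|s-\check s\|^2\le\min\big(\ell(\bar\jmath),\,C\ln n\big).\tag{17}$$
Put $\rho(j)=B_j+v_j/n$ and $b_j=\|s_j-s_{j-1}\|^2=B_{j-1}-B_j$.

**Step 1: error of one increment.** Fix $j$ and $i$, and write $q=q_j\ge n/(4j)$. Let $g=s_j-s_{j-1}$, $z=u_{j,2i-1}-g$ and $z'=u_{j,2i}-g$. Then
$$\Delta_{j,i}=\frac q{2n}(\|z\|^2+\|z'\|^2)-b_j-\Big(1+\frac qn\Big)\langle z,z'\rangle-\langle g,z+z'\rangle .$$
Apply (11) with $a=1/2$ and $p=1$, at the levels $j$ and $j-1$, and with the lengths $q$ and $2q$. By Pythagoras' theorem, each of the variables $q\|z\|^2$, $q\|z'\|^2$ and $\frac q2\|z+z'\|^2$ is within $CD^{1-\kappa}$ of $v_j-v_{j-1}$ in $L^1$. By polarization, $q\,\mathbb E|\langle z,z'\rangle|\le CD^{1-\kappa}$.

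If $g\neq0$, then $|\langle g,z+z'\rangle|\le\varepsilon b_j+\langle g/\|g\|,z+z'\rangle^2/\varepsilon$, and (12) controls the last term. So there are variables $\eta_{j,i}\ge0$ such that, for all $\varepsilon\in(0,1]$,
$$|\Delta_{j,i}-\rho(j)+\rho(j-1)|\le\varepsilon b_j+\frac{\eta_{j,i}}\varepsilon,\qquad\mathbb E\eta_{j,i}\le\frac{Cj2^{j(1-\kappa)}}n .\tag{18}$$
At least half of the values lie on each side of the median. Hence (18) also holds for $\Delta_j$, with $\eta_j=\frac2j\sum_i\eta_{j,i}$.

**Step 2: low levels.** Let $j_1$ be the largest $j\in\mathcal M_n$ with $2^j\le C_1R_n$, where $C_1\ge2$ is a large constant. Then $j_o\le j_1$. Put
$$Y=\sum_{1\le j\le j_1}\eta_j+\sum_{0\le j\le j_1}\Big|V(j)-\frac{v_j}n\Big|,\qquad\ell_1=\min_{j\le j_1}\ell(j).$$
By (11) and (18), $\mathbb EY\le CR_n^{1-\kappa/2}/n$. Also $\mathbb E\ell_1\le\mathbb E\ell(j_o)\le CR_n/n$.

We claim that $\ell_1\le\ell_*+Y$. This is clear if $j_1=J_n$. Otherwise $j_o<j_1$, and (9) gives $v_{j_1}/n\ge\rho(j_o)$ when $C_1$ is large enough. As $V$ is nondecreasing, every $J>j_1$ then satisfies $\ell(J)\ge V(j_1)\ge\ell(j_o)-Y$, which proves the claim. It follows that $\ell_*\ge\min_j\rho(j)-2Y$. With (9), this gives
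$$n\,\mathbb E\ell_*\ge cR_n-C.\tag{19}$$

On $\{\bar\jmath\le j_1\}$, sum (18) for the medians over the levels between $\bar\jmath$ and any $J\le j_1$. The definition of $\bar\jmath$ gives
$$\ell(\bar\jmath)\le\ell(J)+\varepsilon|B_{\bar\jmath}-B_J|+Y/\varepsilon .$$
For $\varepsilon\le1/2$, we deduce that $\ell(\bar\jmath)\le(1+4\varepsilon)\ell_1+2Y/\varepsilon$. Taking $\varepsilon=R_n^{-\kappa/4}/2$, we obtain
$$\mathbb E\big[\ell(\bar\jmath)\mathbf 1_{\bar\jmath\le j_1}\big]\le\mathbb E\ell_*+CR_n^{1-\kappa/4}/n .\tag{20}$$

**Step 3: high levels.** Let $\omega=c_0/4$. By (9), there is a constant integer $h$ such that $v_J-v_{J-h}>2\omega2^J$ for all $J\ge h$. Put
$$x_j=\frac{v_j-v_{j-1}-\omega2^j}n,\qquad E_{j,i}=\{\Delta_{j,i}<x_j\},\qquad\pi_0=2^{-4(1+4/\gamma)}.$$
Call a level $j\le J_n$ *high* if $2^j\ge C_2R_n$, where $C_2\ge2$. At a high level, $b_j\le B_{j_o}\le2^j/(C_2n)$. By (18) with $\varepsilon=1$ and Markov's inequality, we can fix $C_2$ so large that, at all high levels,
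$$\mathbb P\Big(\Delta_{j,i}<x_j+\frac{\omega2^j}{2n}\Big)\le Cj2^{-\kappa j}\le\frac{\pi_0}4 .\tag{21}$$
We then fix $C_1\ge2^hC_2$, large enough for Step 2.

Suppose that $\bar\jmath=J>j_1$. All the levels in $(J-h,J]$ are high, and $\sum_{J-h<j\le J}\Delta_j\le0<\sum_{J-h<j\le J}x_j$. So $\Delta_j<x_j$ for one of these levels.

Let $\mathcal G_{j,i}=\mathcal F_{2(i-2)q_j}$ and
$$\Omega_{j,i}=\{\mathbb P(E_{j,i}|\mathcal G_{j,i})\le\pi_0\},\qquad\Omega=\bigcap_{j\text{ high}}\ \bigcap_{i\le j}\Omega_{j,i}.$$
If $\Delta_j<x_j$, then $E_{j,i}$ occurs for at least $j/4$ indices $i$ of the same parity. The event $E_{j,i}\cap\Omega_{j,i}$ belongs to $\mathcal G_{j,i+2}$, and its probability given $\mathcal G_{j,i}$ is at most $\pi_0$. By successive conditioning and a union bound over the sets of indices,
$$\mathbb P(\{\Delta_j<x_j\}\cap\Omega)\le2^j\pi_0^{j/4}=2^{-4j/\gamma}$$
at every high level. Thus $\mathbb P(\{\bar\jmath=J\}\cap\Omega)\le C2^{-4J/\gamma}$ for $J>j_1$. For such $J$, $\ell(J)\le2^J/n+V(J)$, so (10) gives
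$$\mathbb E\big[\ell(\bar\jmath)\mathbf 1_{\bar\jmath>j_1}\mathbf 1_\Omega\big]\le C\sum_J\frac{2^J}n2^{-2J}\le\frac Cn .\tag{22}$$

**Step 4: probability of $\Omega$.** The event $E_{j,i}$ depends on $2q_j$ observations, separated from $\mathcal G_{j,i}$ by a lag larger than $2q_j\ge cn/\ln n$. There are at most $J_n^2$ pairs $(j,i)$. In the strongly mixing case, (21) and Markov's inequality give $\mathbb P(\Omega_{j,i}^c)\le C\alpha_{2q_j}$. Hence
$$\mathbb P(\Omega^c)\le C(\ln n)^{3+\theta}n^{-1-\theta}.\tag{23}$$

In the τ-mixing case, fix $\delta\in(0,1/2]$, put $\delta'=\gamma\delta/2$, and take $H$ as in Lemma 5.6. Couple the $2q_j$ observations with a copy independent of $\mathcal G_{j,i}$. Mark with a star every quantity computed from this copy. The variable $w=q_j^{-1}\sum_k|X_k-X_k^*|$, where the sum runs over the two blocks, satisfies $\mathbb Ew\le2\tau_{2q_j}$.

Let $A^*$ be the event on which $\Delta_{j,i}^*\ge x_j+\omega D/(2n)$ and, for $k\in\{2i-1,2i\}$,
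$$\mathcal E_H(P^*_{q_j,k})\le n^{-1-\delta'},\qquad\|u_{j,k}^*\|^2\le Dn^{-1+\delta'/2}.$$
This event is independent of $\mathcal G_{j,i}$. We have $\mathbb E\|u^*_{j,k}\|^2\le b_j+CD/q_j\le CjD/n$. So (21), Lemma 5.6 and Markov's inequality give $\mathbb P(A^*)\ge1-\pi_0/2$ for large $n$.

On $A^*\cap\{Hw\le n^{-1-\delta'}\}$, Lemma 5.5 yields $\|u_{j,k}-u_{j,k}^*\|^2\le CDn^{-1-\delta'}$ for both values of $k$. As $\Delta_{j,i}$ is a quadratic form with bounded coefficients in these two vectors,
$$|\Delta_{j,i}-\Delta_{j,i}^*|\le C\frac Dn\,n^{-\delta'/4}\le\frac{\omega D}{2n}$$
for large $n$. So $E_{j,i}$ does not occur on this event. Consequently,
$$\mathbb P(E_{j,i}|\mathcal G_{j,i})\le\frac{\pi_0}2+Hn^{1+\delta'}\,\mathbb E(w|\mathcal G_{j,i}).$$
Markov's inequality gives $\mathbb P(\Omega_{j,i}^c)\le CHn^{1+\delta'}\tau_{2q_j}$, and therefore
$$\mathbb P(\Omega^c)\le C\Gamma_n(\ln n)^{3+\theta}n^{2\delta-\theta}.\tag{24}$$

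**Step 5: conclusion.** By (17), (20) and (22),
$$\mathbb E\|s-\check s\|^2\le\mathbb E\ell_*+CR_n^{1-\kappa/4}/n+C(\ln n)\,\mathbb P(\Omega^c).$$
By (19), the middle term is at most $CR_n^{-\kappa/4}\mathbb E\ell_*+C/n$. In the strongly mixing case, (23) bounds the last term by $C/n$.

In the τ-mixing case, (24) bounds the last term by $C\Gamma_nn^{3\delta-\theta}$. As $\delta$ is arbitrarily small, this proves (ii). If $\theta>1$, choose $3\delta\le\theta-1$. The last term is then at most $C\sqrt{R_n}/n$ and is absorbed by the middle one. This proves (i). ∎

### 5.5 Proof of Theorem 3.4

We use Le Cam's two-point method. An independent sample is compared with a process that has another marginal density but imitates this sample over periods of length about $n$. Unless otherwise stated, the constants $c,C$ depend only on the wavelet.

**The densities.** By Lemma 6.1, $S_0$ contains a density $\chi$ with $ce^{-\eta|x|}\le\chi(x)\le Ce^{-\eta|x|}$. Take integers $0\le i\le j<J_n$, and numbers $\varepsilon\in(0,1]$ and $\pi\in(0,1/2]$. With $D_0=2^i$ and $D=2^j$, put
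$$f_0=(1-\varepsilon)\chi+\varepsilon D_0\chi(D_0\,\cdot),\qquad g=c_1\varepsilon D_0\sum_{k=0}^{D/D_0-1}\psi(D\cdot-k),\qquad f_\pm=f_0\pm g .$$
On the support of $g$, $|D_0x|\le C$. We can thus fix $c_1>0$ so that $|g|\le f_0$. Since $\int\psi=0$, the functions $f_\pm$ are densities. Moreover $f_0\in S_i$, $g\in S_{j+1}$, $g\perp S_j$, and
$$\|g\|^2=c_1^2\varepsilon^2D_0,\qquad\|f_\pm\|_r\le2\|f_0\|_r\le C(1+\varepsilon D_0^{1-1/r}).\tag{25}$$
The primitive of $\psi$ is compactly supported, so the primitive of $g$ has $L^1$-norm at most $C\varepsilon/D$. Hence the Kantorovich distances between $f_0,f_+,f_-$ are at most $C\varepsilon/D$.

**The processes.** Under $\mathbb P_1$, the $X_k$ are independent with density $f_+$.

To define $\mathbb P_0$, let $(\zeta_k)$ be a stationary Markov chain on $\{+,-,0\}$ with marginal law $(\pi,\pi,1-2\pi)$. At each step, the state is redrawn from this law with probability $1/n$ and is kept otherwise. Let $X_k=F_{\zeta_k}^{-1}(U_k)$, where $F_\zeta$ is the distribution function of $f_\zeta$ and the $U_k$ are independent uniform variables, independent of the chain. This process is stationary, with marginal density $f_0$.

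Replace $\zeta_0$ by an independent copy, and keep the same redraws and the same $U_k$ at positive times. We obtain a copy $(X_k^*)_{k\ge1}$ of $(X_k)_{k\ge1}$ that is independent of $\mathcal F_0$. The two states differ at time $k$ with probability at most $4\pi e^{-k/n}$. Hence, for $0\le\theta\le1$,
$$\tau_k\le C\frac{\pi\varepsilon}De^{-k/n}\le C\frac{\pi\varepsilon n^{1+\theta}}D\,k^{-1-\theta}.\tag{26}$$

Under $\mathbb P_0$ and given the chain, the variables $\Pi_i\delta_{X_k}$ are independent with mean $f_0$, because $g\perp S_i$. Under $\mathbb P_1$, $\hat s_{j+1}$ is unbiased. By (5),
$$\mathbb E_0\ell_*\le\Phi^2D_0/n,\qquad\mathbb E_1\ell_*\le2\Phi^2D/n .\tag{27}$$

The event $\{\zeta_1=\dots=\zeta_n=+\}$ has probability at least $\pi(1-1/n)^{n-1}\ge\pi/3$. So $\mathbb P_0\ge(\pi/3)\mathbb P_1$ on $\sigma(X_1,\dots,X_n)$. By the triangle inequality, every estimator $\hat t$ satisfies
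$$\mathbb P_1\Big(\|\hat t-f_+\|\ge\frac{\|g\|}2\Big)\ge\frac12\qquad\text{or}\qquad\mathbb P_0\Big(\|\hat t-f_0\|\ge\frac{\|g\|}2\Big)\ge\frac\pi6 .\tag{28}$$
Fix $A\ge2$ with $c_1^2A>192K\Phi^2$.

**Proof of (i).** Take $i=j$, $\pi=1/2$ and $\varepsilon=A/\sqrt n$. Let $D$ be the largest power of 2 not exceeding $n^{1/2+\theta_r}/2$. Since $(1/2+\theta_r)(1-1/r)=1/2$, (25) and (26) show that both processes belong to $\mathcal T(r,\theta_r,CA)$.

By (28), under one of the two laws, the loss of $\hat t$ is at least $c_1^2A^2D/(4n)>48K\Phi^2D/n$ with probability at least $1/12$. Under the same law, (27) gives $\mathbb P(\ell_*>48\Phi^2D/n)\le1/24$. This proves the probability bound.

It remains to bound $R_n$. By (5), the projection on $S_l$ of the density $D\chi(D\,\cdot)$ has squared norm at most $\Phi^22^l$. For both marginal densities and $l\le j$, we thus have $B_l\ge\varepsilon^2(D\|\chi\|^2-\Phi^22^l)_+$. Since $n\varepsilon^2\ge1$, it follows that $R_n\ge cD\ge c\sqrt n/4$.

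**Proof of (ii).** Take $i=0$, $\varepsilon=1$ and $\pi=n^{-\theta}/2$. Let $D$ be the largest power of 2 not exceeding $n/A$. Both processes belong to $\mathcal T(\infty,\theta,CA)$, and $\|g\|^2=c_1^2$. By (27), in the first case of (28),
$$\mathbb E_1\|\hat t-f_+\|^2-K\mathbb E_1\ell_*\ge\frac{c_1^2}8-\frac{2K\Phi^2}A\ge\frac{c_1^2}{16}.$$
In the second case,
$$\mathbb E_0\|\hat t-f_0\|^2-K\mathbb E_0\ell_*\ge\frac{c_1^2}{48}n^{-\theta}-\frac{K\Phi^2}n .$$
Since $\theta<1$, both bounds exceed $cn^{-\theta}$ for large $n$. ∎

## 6 Appendix

**Lemma 6.1** *The collection [W] and the band-limited spaces satisfy [R]. For [W], $S_0$ contains a density $\chi$ such that $ce^{-\eta|x|}\le\chi(x)\le Ce^{-\eta|x|}$ for some $\eta>0$.*

**Proof:** We start with (R1). For [W], write $t=\sum_kt_k\sqrt D\phi(D\cdot-k)$. Then $a_I(t)^2\le CD\sum t_k^2$, where the sum runs over the boundedly many $k$ for which the support of $\phi(D\cdot-k)$ meets $\bar I$. Each $k$ occurs for boundedly many cells, which gives (R1).

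For band-limited spaces, apply the inequality $\sup_{\bar I}f^2\le2D\int_If^2+2D^{-1}\int_I(f')^2$ to $f=t$ and to $f=t'$. Then sum over the cells and use $\|t'\|\le D\|t\|$ and $\|t''\|\le D^2\|t\|$.

We now construct $\chi$. For [W], we may normalize the sign of $\phi$ so that $\sum_k\phi(\cdot-k)=1$. Let $[-A_0,A_0]$ contain the support of $\phi$, and put $\chi_0=\sum_ke^{-\eta|k|}\phi(\cdot-k)\in S_0$. For $\eta$ small enough,
$$|\chi_0(x)-e^{-\eta|x|}|\le e^{-\eta|x|}(e^{\eta A_0}-1)\sum_k|\phi(x-k)|\le\tfrac12e^{-\eta|x|}.$$
Take $\chi=\chi_0/\int\chi_0$. For band-limited spaces, let $\chi$ be the Fejér density, proportional to $(1-\cos x)/x^2$.

In both cases, $\chi$ is a density that is bounded below on $[0,1]$, the sum $\sum_k\chi(\cdot-k)$ is bounded, and $\chi(D\cdot-k)\in S_j$. Let $N_k$ be the number of indices $i$ with $k<Dx_i\le k+1$, and let $t=\sum_kN_k\chi(D\cdot-k)$. Then $\sum_it(x_i)\ge c\sum_kN_k^2$. By the Cauchy–Schwarz inequality, $\|t\|^2\le CD^{-1}\sum_kN_k^2$. Therefore
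$$\Big\|\Pi_j\sum_i\delta_{x_i}\Big\|^2\ge\frac{(\sum_it(x_i))^2}{\|t\|^2}\ge cD\sum_kN_k^2\ge cDK,$$
which is (R2). ∎
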